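# CONVERGENCE AND FAILURE OF ENTROPY-LIKE PROXIMAL POINT ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm for a closed convex inf-compact function on the nonnegative orthant, with relaxation parameters $\lambda_k$ and regularization $\sum_j x_j^r\phi(y_j/x_j)$. The kernel $\phi$ is smooth, has positive second derivative and is steep at $0$. For $r=2$ and $|\phi'(t)|=O(t+1/t)$, we prove that the iterates have finite length, and converge to a minimizer if $\sum 1/\lambda_k=\infty$. No quadratic term has to be added to the kernel, so the result covers the Tseng–Bertsekas rule for the exponential method of multipliers. Our other results assume that $\lambda_k$ is bounded away from $0$ and $\infty$. For $r\le1$, the iterates converge for every objective if and only if $r>0$. For $r=1$, the case of $\phi$-divergences, the limit is a minimizer for every objective if and only if $\phi'(t)\le\phi''(1)\log t$. Thus the sufficient condition of Iusem, Svaiter and Teboulle is also necessary. On linear programs it is not needed.

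**Key words.** proximal point, $\phi$-divergence, second order homogeneous kernels, methods of multipliers, cutting planes

**AMS subject classifications.** 90C25, 90C05, 65K05, 52A41

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb R^n_+} f(x), \tag{1.1}$$

where $f$ is convex and possibly nondifferentiable. The generalized proximal point algorithm takes for $x^{k+1}$ a minimizer of $f+\lambda_k\Psi(x^k,\cdot)$, where the regularization $\Psi$ replaces the squared distance.

Chrétien and Hero [5] studied this scheme for regularizations that are locally Lipschitz on the whole space. Two questions run through their analysis: whether the sequence converges, and whether the regularization can hold it at a point that is not stationary. They give sufficient conditions for good behavior, namely local strict convexity and subdifferential domination. One of their motivating examples, the method of multipliers, lies outside their assumptions because its regularization is singular on the boundary of the orthant. It belongs to the family

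$$\Psi_r(x,y)=\sum_{j=1}^n x_j^r\,\phi\Big(\frac{y_j}{x_j}\Big), \tag{1.2}$$

where we call $\phi$ the kernel and $r$ the degree. Three degrees are in common use.

EXAMPLE 1 (Second order kernels, $r=2$). Tseng and Bertsekas [17] proposed to run the exponential method of multipliers with penalty parameters inversely proportional to the multipliers, and analyzed this rule on linear programs. It corresponds to $r=2$ and $\phi'(t)=\log t$. For general convex problems and kernels of this kind, the results known to us give optimality of the accumulation points [1, 2, 14]. Auslender, Teboulle and Ben-Tiba [1] obtained convergence of the whole sequence by adding a large enough quadratic term to the kernel, which restores a Fejér inequality. Without that term, a small coordinate can jump upward at almost no cost.

EXAMPLE 2 ($\phi$-divergences, $r=1$). These regularizations [15] give the multiplier methods with a common penalty parameter. The convergence theory of Iusem, Svaiter and Teboulle [7, 16] rests on the inequality

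$$\phi'(t)\le\phi''(1)\log t\qquad\text{for all }t>0. \tag{1.3}$$

It holds for the exponential and modified barrier methods, but not for penalties with a quadratic tail. To our knowledge, it has not been determined whether (1.3) is a limitation of the proof or of the method.

EXAMPLE 3 (Burg entropy, $r=0$). With $\phi'(t)=1-1/t$, the function $\Psi_0$ is the Bregman distance of $-\sum\log x_j$. Convergence is known when an interior solution exists [9], and [4] is recent work on the iterates of Bregman methods. Bolte and Pauwels [3] constructed a nonconvergent Bregman sequence, using a Legendre function built for that purpose.

We address both questions for these three examples. Under Assumptions 1 and 2 below (a closed convex inf-compact objective and a smooth steep kernel), our results are the following.

- For $r=2$ and $|\phi'(t)|=O(t+1/t)$, the sequence has finite length for all positive $\lambda_k$. Its limit solves (1.1) if $\sum1/\lambda_k=\infty$ (Theorem 3.3).
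- For $r\le 1$ and $\lambda_k$ bounded away from $0$ and $\infty$, the sequence always converges if $r>0$. If $r\le0$, one objective in two variables prevents convergence for every kernel and every starting point (Theorem 4.2).
- For $r=1$ and the same parameters, (1.3) is necessary and sufficient for the limit to be optimal on all problems (Theorem 4.4). Failure can occur for a semialgebraic objective with varying parameters (Proposition 4.5), but never on a linear program (Theorem 4.7).

The paper is organized as follows. Section 2 defines the algorithm. Section 3 treats degree two by means of a length inequality for cutting planes. Section 4 treats the degrees at most one. Section 5 translates the results to methods of multipliers.

We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $\mathbb R^n_{++}$ for the open orthant, and $\partial f$ for the convex subdifferential. The letters $c$ and $C$ denote positive constants that may change from line to line, except in section 4.3, where $c$ is a cost vector.

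## 2. Entropy-like proximal point algorithms

Assumptions 1 and 2 are in force throughout. Assumption 3 is used only where stated.

**Assumptions 1** (Objective function).
(i) $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed and convex, and is finite at some point of $\mathbb R^n_{++}$.
(ii) The sets $\{x\in\mathbb R^n_+\mid f(x)\le\alpha\}$ are bounded.

**Assumptions 2** (Kernel).
(i) $\phi$ is $C^2$ on $(0,\infty)$, $\phi''>0$, and $\phi''$ is Lipschitz near $1$.
(ii) $\phi(1)=\phi'(1)=0$ and, as a normalization, $\phi''(1)=1$.
(iii) $\phi'(t)\to-\infty$ as $t\downarrow0$.

**Assumption 3** (Relaxation parameters). $0<\lambda^-\le\lambda_k\le\lambda^+<\infty$ for all $k$.

We put $\phi(0)=\lim_{t\downarrow0}\phi(t)$ and $\theta=\phi'$. Thus $\theta$ is increasing and $\theta(t)=t-1+O((t-1)^2)$ near $1$.

**Definition 2.1.** *Given $x^1\in\mathbb R^n_{++}$ with $f(x^1)<\infty$ and positive numbers $\lambda_k$, the proximal sequence of degree $r$ is*

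$$x^{k+1}=\operatorname{argmin}_{y\in\mathbb R^n_+}\{f(y)+\lambda_k\Psi_r(x^k,y)\}. \tag{2.1}$$

Write $t_j^k=x_j^{k+1}/x_j^k$ and $\mathcal L_k=\{x\in\mathbb R^n_+\mid f(x)\le f(x^k)\}$. The following facts are standard.

**LEMMA 2.2.** *The sequence is well defined. The iterate $x^{k+1}$ is the unique point of $\mathbb R^n_{++}$ such that*

$$g^k\in\partial f(x^{k+1}),\qquad\text{where } g_j^k=-\lambda_k(x_j^k)^{r-1}\theta(t_j^k). \tag{2.2}$$

*For every $z$ with $f(z)<\infty$,*

$$\frac{f(x^{k+1})-f(z)}{\lambda_k}\le\sum_j(x_j^k)^{r-1}\theta(t_j^k)\,(z_j-x_j^{k+1}). \tag{2.3}$$

*Moreover, the sequence is bounded and*

$$0\le E_k:=\sum_j(x_j^k)^r(t_j^k-1)\theta(t_j^k)\le\frac{f(x^k)-f(x^{k+1})}{\lambda_k}. \tag{2.4}$$

*Proof.* The function minimized in (2.1) is closed, strictly convex and inf-compact. The subdifferential sum rule applies because $\Psi_r(x^k,\cdot)$ is continuous at a point where $f$ is finite. By Assumption 2(iii), $\Psi_r(x^k,\cdot)$ has no subgradient on the boundary of the orthant. This gives (2.2), and (2.3) is the subgradient inequality. The choice $z=x^k$ gives (2.4). Hence all iterates lie in $\mathcal L_1$. □

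## 3. Regularizations of degree two

We shall see that the decreases of the coordinates are controlled by the distance from $x^k$ to the next level set. We have no such control of the increases. We therefore need an estimate that holds for paths with arbitrary steps.

### 3.1. A length inequality for cutting planes

The averaging over directions in the next proof is in the spirit of the mean width argument for steepest descent and self-contracted curves [10, 6]. Here no relation is assumed between the directions of the steps and the normals of the cuts.

**LEMMA 3.1.** *For every $n$ and $\epsilon>0$ there is a constant $C(n,\epsilon)$ with the following property. Let $p^1,\dots,p^{m+1}\in\mathbb R^n$. Let $\ell_1,\dots,\ell_m$ be affine functions with gradients of norm at most $1$, such that $\ell_i(p^i)\ge0$ and $\ell_i(p^l)\le0$ for all $l>i$. Then*

$$\sum_{i=1}^m\ell_i(p^i)\le\epsilon\sum_{i=1}^m|p^{i+1}-p^i|+C(n,\epsilon)\operatorname{diam}\{p^1,\dots,p^{m+1}\}. \tag{3.1}$$

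*Proof.* Let $u_i$ be the gradient of $\ell_i$. For an interval $I\subset\{1,\dots,m\}$ put

$$S(I)=\sum_{i\in I}\ell_i(p^i),\qquad L(I)=\sum_{i\in I}|p^{i+1}-p^i|,\qquad H(I)=\max_{i,l\in I}\ell_l(p^i).$$

All three are taken to be zero if $I$ is empty. We prove the following statement by induction on $d=0,\dots,n$.

$(P_d)$ *For every $\epsilon>0$ there are $\delta>0$ and $C$, depending only on $d$ and $\epsilon$, such that $S(I)\le\epsilon L(I)+CH(I)$ whenever all $u_i$, $i\in I$, lie within distance $\delta$ of one $d$-dimensional linear subspace.*

The lemma follows from $(P_n)$. Indeed, its hypothesis always holds, and $H(I)$ is at most the diameter because $\ell_l(p^{m+1})\le0$.

Since $\ell_i(p^i)\le|u_i|\,|p^{i+1}-p^i|$, statement $(P_0)$ holds with $\delta=\epsilon$.

Now let $d\ge1$, and let $\delta',C'$ be given by $(P_{d-1})$ for $\epsilon/4$. Suppose that all $u_i$, $i\in I$, lie within $\delta$ of a $d$-dimensional subspace $V$, where $\delta\le\delta'/2$ will be chosen last. Let $\pi$ be the orthogonal projection onto $V$.

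*Step 1: blocks.* Going from left to right, cut $I$ into blocks. Close a block as soon as its gradients no longer lie within $\delta'$ of any one $(d-1)$-dimensional subspace. An unfinished remainder may be left at the end.

Statement $(P_{d-1})$ applies to the remainder, and to each block $B$ without its last index. That index contributes at most $H(B)$ to $S(B)$, so

$$S(B)\le\tfrac\epsilon4L(B)+(C'+1)H(B).$$

Put $\kappa=\epsilon/(4C'+4)$, and call $B$ *deep* if $H(B)>\kappa L(B)$. Summing over the blocks and the remainder gives

$$S(I)\le\tfrac\epsilon2L(I)+C'H(I)+(C'+1)\sum_{B\text{ deep}}H(B). \tag{3.2}$$

*Step 2: a deep block provides deep cuts in many directions.* Let $B$ be deep. Choose $i,l\in B$ with $\ell_l(p^i)=H(B)$, and put $q_B=p^i$. Every $s\in B$ satisfies

$$\ell_s(q_B)\ge\ell_s(p^s)-L(B)\ge-H(B)/\kappa.$$

Let $\nu=\kappa/(2+2\kappa)$ and consider the family of affine functions

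$$\mathcal F_B=(1-\nu)\ell_l+\nu\operatorname{conv}\big(\{0\}\cup\{\ell_s\mid s\in B\}\big).$$

Each $h\in\mathcal F_B$ satisfies $h(q_B)\ge(1-\nu-\nu/\kappa)H(B)=H(B)/2$. It is nonpositive at all points whose index comes after $B$, and its gradient lies within $\delta$ of $V$.

Let $U_B=\{\pi\nabla h\mid h\in\mathcal F_B\}$, a subset of the unit ball of $V$. By the rule that closed $B$, we can choose $d$ of the vectors $\pi u_s$, $s\in B$, one after another, each at distance at least $\delta'-\delta\ge\delta'/2$ from the span of the previous ones. Hence $U_B$ has $d$-dimensional volume at least $(\nu\delta'/2)^d/d!$. It thus fills at least a fraction $\omega>0$ of the unit ball of $V$, where $\omega$ does not depend on $\delta$.

*Step 3: many deep blocks share a direction.* Assume that there is a deep block, since otherwise (3.2) suffices. By averaging over the unit ball of $V$, there is a vector $v$ such that the deep blocks $B_1<\dots<B_N$ with $v\in U_{B_a}$ satisfy

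$$\sum_{a=1}^NH(B_a)\ge\omega\sum_{B\text{ deep}}H(B).$$

Choose $h_a\in\mathcal F_{B_a}$ with $\pi\nabla h_a=v$, and write $q_a=q_{B_a}$. Then $|\nabla h_a-\nabla h_N|\le2\delta$. For $a<N$ we have $h_a(q_{a+1})\le0$, and so

$$h_N(q_a)-h_N(q_{a+1})\ge\tfrac12H(B_a)-2\delta|q_a-q_{a+1}|.$$

Add these inequalities to $h_N(q_N)\ge H(B_N)/2$. Since $h_N$ is a convex combination of $0$ and of cuts indexed in $I$, we obtain

$$H(I)\ge h_N(q_1)\ge\frac\omega2\sum_{B\text{ deep}}H(B)-2\delta L(I).$$

Substitute this in (3.2), and choose $\delta$ so that $4(C'+1)\delta/\omega\le\epsilon/2$. This proves $(P_d)$. □

### 3.2. Convergence analysis

In this section $r=2$, and the kernel satisfies

$$\sup_{t>0}\frac{|\theta(t)|}{t+1/t}<\infty. \tag{3.3}$$

This includes every kernel with $1-1/t\le\theta(t)\le t-1$. By (3.3) and Assumptions 2, there is $M\ge1$ such that

$$\theta(t)\le M(t-1)\quad(t\ge1),\qquad\quad\frac{1-t}M\le|\theta(t)|\le M\,\frac{1-t}t\quad(t\le1). \tag{3.4}$$

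**LEMMA 3.2.** *Let $\sigma_k=\operatorname{dist}(x^k,\mathcal L_{k+1})$ and $A=4M\sqrt n$. Then $x_j^k-x_j^{k+1}\le A\sigma_k$ for all $j$ and $k$.*

*Proof.* Drop the index $k$, and write $x^+=x^{k+1}$ and $d=x^+-x$. Let $w$ be the projection of $x$ onto $\mathcal L_{k+1}$. By (2.3), the numbers

$$T_j=x_j\theta(t_j)(w_j-x_j^+)$$

have a nonnegative sum. We bound them using (3.4) and $|w_j-x_j|\le\sigma$.

- If $d_j\ge0$, then $T_j\le Md_j\max\{\sigma-d_j,0\}\le M\sigma^2$.
- If $-2\sigma\le d_j<0$ and $t_j\ge1/2$, then $T_j\le2M|d_j|\sigma\le4M\sigma^2$.
- If $-2\sigma\le d_j<0$ and $t_j<1/2$, then $x_j\le4\sigma$. Since $w_j\ge0$, we get $T_j\le x_j^2t_j|\theta(t_j)|\le Mx_j|d_j|\le8M\sigma^2$.
- If $d_j<-2\sigma$, then $w_j-x_j^+\ge|d_j|/2$, so $T_j\le-d_j^2/(2M)$.

An index of the last kind therefore satisfies $d_j^2\le16nM^2\sigma^2$. All other indices satisfy $-d_j\le2\sigma$. □

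**THEOREM 3.3.** *Let $r=2$, let (3.3) hold, and let the $\lambda_k$ be any positive numbers. Then*

$$\sum_{k\ge1}|x^{k+1}-x^k|\le C\operatorname{diam}\mathcal L_1,$$

*where $C$ depends only on $n$ and $\phi$. In particular $(x^k)$ converges. If $\sum1/\lambda_k=\infty$, its limit solves (1.1).*

*Proof.* Let $D=\operatorname{diam}\mathcal L_1$ and $L_m=\sum_{k\le m}|x^{k+1}-x^k|$. The variation of a coordinate equals its net change plus twice its total decrease. Hence Lemma 3.2 gives

$$L_m\le nD+2nA\sum_{k\le m}\sigma_k. \tag{3.5}$$

Let $w^k$ be the projection of $x^k$ onto $\mathcal L_{k+1}$. Put $\ell_k(y)=\langle x^k-w^k,y-w^k\rangle/\sigma_k$, or $\ell_k=0$ if $\sigma_k=0$. Then $\ell_k(x^k)=\sigma_k$. Also $\ell_k\le0$ on $\mathcal L_{k+1}$, which contains all later iterates. Lemma 3.1 with $\epsilon=1/(4nA)$ turns (3.5) into $L_m\le L_m/2+CD$. This proves the first claim.

Now let $z$ solve (1.1). By (3.4), the $j$th term on the right of (2.3) is at most $Mz_j|x_j^{k+1}-x_j^k|$ if $t_j^k\ge1$, and at most $Mx_j^k|x_j^{k+1}-x_j^k|$ if $t_j^k<1$. Consequently

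$$\sum_k\frac{f(x^{k+1})-f(z)}{\lambda_k}<\infty.$$

If $\sum1/\lambda_k=\infty$, the nonincreasing sequence $f(x^k)$ must tend to $f(z)$. Since $f$ is closed, the limit of $(x^k)$ is a minimizer. □

## 4. Regularizations of degree at most one

Assumption 3 holds throughout this section. By (2.4), it implies $\sum E_k<\infty$.

### 4.1. Convergence of the iterates

The positive result is a localized form of the quasi-Fejér argument of [7]. For $0<r\le1$, $z\in\mathbb R^n_+$ and $x\in\mathbb R^n_{++}$, define

$$D(z,x)=\sum_j\int_{z_j}^{x_j}(s-z_j)s^{r-2}\,ds,\qquad b(t)=\int_1^ts^{r-2}\,ds.$$

Then $D(z,x)$ is finite and nonnegative, and it tends to $0$ if and only if $x\to z$. For $r=1$, $D$ is the Kullback divergence and $b=\log$.

**LEMMA 4.1.** *Let $0<r\le1$. There is $C$ such that, for all $k$ and all $z\in\mathbb R^n_+$ with $f(z)<\infty$,*

$$D(z,x^{k+1})-D(z,x^k)+\frac{f(x^{k+1})-f(z)}{\lambda_k}\le\sum_jz_j(x_j^k)^{r-1}\big(\theta(t_j^k)-b(t_j^k)\big)+CE_k. \tag{4.1}$$

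*Proof.* With the index $k$ omitted, the increment of $D$ is

$$\sum_j\Big(x_j^r\,\frac{t_j^r-1}r-z_jx_j^{r-1}b(t_j)\Big).$$

Add (2.3) and use $(t^r-1)/r\le t-1$. It remains to check that

$$t-1-t\theta(t)\le C(t-1)\theta(t)\qquad(t>0).$$

On a small interval $[1-\eta,1+\eta]$ this follows from the expansion of $\theta$. For $t\ge1+\eta$, the left side is at most $t-1$, while $\theta(t)\ge\theta(1+\eta)$. For $t\le1-\eta$, the left side is at most $|\theta(t)|$, while $|t-1|\ge\eta$. □

**THEOREM 4.2.** *Let Assumption 3 hold.*

*(i) If $0<r\le1$, then $(x^k)$ converges.*

*(ii) There is a Lipschitz convex function on $\mathbb R^2$, satisfying Assumptions 1, for which $(x^k)$ fails to converge for every $r\le0$, every kernel and every starting point.*

*Proof.* (i) Let $z$ be an accumulation point. Then $f(z)\le f(x^k)$ for all $k$. Put $J=\{j\mid z_j>0\}$ and $U=\{x\mid x_j>z_j/2\text{ for }j\in J\}$.

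Since $E_k\to0$, for large $k$ the inclusion $x^k\in U$ forces $t_j^k\ge1/2$ for all $j\in J$. For $t\ge1/2$ we have

$$\theta(t)-b(t)\le C(t-1)\theta(t).$$

This follows by expansion near $1$, from $b\ge0$ for $t\ge2$, and by compactness elsewhere. Hence (4.1) gives

$$D(z,x^{k+1})\le D(z,x^k)+CE_k\qquad\text{if }k\text{ is large and }x^k\in U.$$

Let $\eta>0$ be so small that $D(z,x)\le\eta$ implies $x\in U$. Choose a large $k_0$ with $D(z,x^{k_0})+C\sum_{k\ge k_0}E_k\le\eta$. By induction, $D(z,x^k)\le\eta$ for all $k\ge k_0$. As $\eta$ is arbitrarily small, $x^k\to z$.

(ii) Let $\rho=1/20$ and

$$f(a,y)=\operatorname{dist}(y,[1,3])+\max\Big\{0,\ \sup_{i\ge1}\rho^i\Big(a-\rho^i\big(3+(-1)^i(y-2)\big)\Big)\Big\}.$$

This function is convex, Lipschitz and inf-compact on the orthant. It vanishes on $\{0\}\times[1,3]$ and is positive when $a>0$. Write $g^k=(g_a^k,g_y^k)$, and suppose that $x^k=(a^k,y^k)\to(a^*,y^*)$.

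We first locate the limit. If a coordinate has a positive limit, the corresponding component of $g^k$ tends to $0$ by (2.2). If $y^*<1$, then $g_y^k\le-1/2$ for large $k$, so $y^k$ increases to a positive limit. This is a contradiction. If $y^*>3$, then $g_y^k\ge1/2$ for large $k$, again a contradiction. Thus $y^*\in[1,3]$. If $a^*>0$, then $0\in\partial f(a^*,y^*)$, which is impossible. So $a^*=0$.

Since $0\le g_a^k\le1$ and $r\le0$, (2.2) shows that $a^k$ is nonincreasing, that $a^{k+1}/a^k\to1$, and that

$$a^k-a^{k+1}\le C(a^k)^2g_a^k\qquad\text{for large }k. \tag{4.2}$$

Let $K_i=\{k\mid6\rho^i\le a^{k+1}\le12\rho^i\}$ with $i$ large. At $x^{k+1}$, for $k\in K_i$, the $i$th affine piece is at least $\rho^{2i}$. The earlier pieces are negative, and the later ones are at most $12\rho^{2i+1}<\rho^{2i}$. So only piece $i$ is active, and $g_a^k=\rho^i$.

Because $a^{k+1}/a^k\to1$, the steps in $K_i$ lower $a$ by at least $5\rho^i$ in total. By (4.2), each lowers it by at most $C\rho^{3i}$. Hence $K_i$ has at least $c\rho^{-2i}$ elements.

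If $y^*\le2$, take $i$ even. Then $g_y^k\le-\rho^{2i}$ for $k\in K_i$, and (2.2) gives $y^{k+1}-y^k\ge c\rho^{2i}$. So $y^k$ increases over the interval $K_i$ by at least a positive constant independent of $i$. If $y^*>2$, odd values of $i$ give decreases of the same size. Both cases contradict the convergence of $y^k$. □

### 4.2. Optimality of the limit for $\phi$-divergences

Let $r=1$. Define $\Lambda(s)=\log\theta^{-1}(s)$ on the open interval $(-\infty,\sup\theta)$. Then $\Lambda(0)=0$, $\Lambda'(0)=1$, and (2.2) reads

$$\log x_j^{k+1}-\log x_j^k=\Lambda(-g_j^k/\lambda_k). \tag{4.3}$$

Condition (1.3) says that $\Lambda(s)\ge s$ everywhere. When it fails, alternating between two subgradients can drive two coordinates to zero, although both subgradients admit the same positive direction of descent.

**LEMMA 4.3.** *Suppose that (1.3) fails. Then there are $z\in\mathbb R^2_{++}$, $\mu\in(0,1)$, and $\alpha,\beta\in\mathbb R^2$ with coordinates in the domain of $\Lambda$, such that*

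$$\langle\alpha,z\rangle>0,\qquad\langle\beta,z\rangle>0,\qquad\mu\Lambda(\alpha_j)+(1-\mu)\Lambda(\beta_j)<0\quad(j=1,2). \tag{4.4}$$

*Proof.* Choose $s$ with $\Lambda(s)<s$, so that $s\ne0$. Choose $q>0$ near $1$ with $q\Lambda(s)<s$ and $s(1-q)<0$. For small $\eta>0$, put

$$z=(\eta,1),\qquad\alpha=(s,-\eta s),\qquad\beta=-\eta\alpha.$$

Both $\alpha$ and $\beta$ are orthogonal to $z$, and

$$\eta q\Lambda(\alpha_1)+\Lambda(\beta_1)=\eta\,(q\Lambda(s)-s)+o(\eta),$$

$$\eta q\Lambda(\alpha_2)+\Lambda(\beta_2)=\eta^2s(1-q)+o(\eta^2).$$

Fix $\eta$ so that both expressions are negative, and let $\mu=\eta q/(1+\eta q)$. A slight increase of all coordinates of $\alpha$ and $\beta$ gives (4.4). □

**THEOREM 4.4.** *Let $r=1$.*

*(i) If (1.3) and Assumption 3 hold, then $(x^k)$ converges to a solution of (1.1).*

*(ii) If (1.3) fails, then for every constant parameter $\lambda_k=\lambda>0$ there is a Lipschitz convex function on $\mathbb R^3$, satisfying Assumptions 1, with a nonempty open set of starting points from which $(x^k)$ converges to a point that does not solve (1.1).*

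Part (i) is due to Iusem, Svaiter and Teboulle [7]. The new statement is (ii).

*Proof.* (i) Apply (4.1) with a minimizer $z$. The sum on its right is nonpositive, so $\sum_k(f(x^{k+1})-f(z))/\lambda_k<\infty$. Theorem 4.2(i) and the closedness of $f$ finish the proof.

(ii) After scaling $f$, we may take $\lambda=1$. Write $x=(a,w)$ with $a\in\mathbb R$ and $w\in\mathbb R^2$. The coordinate $a$ will serve as a clock that alternates the vectors $\alpha,\beta$ of Lemma 4.3.

*The objective.* Let $P$ be a positive integer. For $s\in(0,1]$, put $\gamma(s)=\alpha$ if the residue of $1/s$ modulo $P$ lies in $[0,\mu P)$, and $\gamma(s)=\beta$ otherwise. Let $\Sigma\subset[0,1]\times\{\alpha,\beta\}$ be the closure of the graph of $\gamma$. With $R=1+z_1+z_2$, define

$$f(a,w)=\max\Big\{a+w_1+w_2-R,\ \max_{(s,\gamma)\in\Sigma}\big(sa-\tfrac12s^2-\langle\gamma,w\rangle\big)\Big\}. \tag{4.5}$$

This function is convex, Lipschitz and inf-compact on the orthant. By (4.4), $f(0,z)<0=f(0,0)$, so the origin is not a minimizer.

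Every subgradient of $f$ is a convex combination of gradients of active affine functions in (4.5). These gradients are $(1,1,1)$ or $(s,-\gamma)$. Hence all the numbers $-g_j^k$, $\alpha_j$, $\beta_j$ lie in a compact subinterval of the domain of $\Lambda$ that does not depend on $P$. Let $\Gamma$ bound $|\Lambda|$ on this interval. Using (4.4), fix $P$ so large that

$$P\big(\mu\Lambda(\alpha_j)+(1-\mu)\Lambda(\beta_j)\big)+6\Gamma\le-1\qquad(j=1,2). \tag{4.6}$$

We claim that, for small $a_0$, the open set

$$\Omega=\{(a,w)\mid0<a<a_0,\ \ 0<w_1,w_2<a^6\}$$

is mapped into itself by $P$ steps of the algorithm.

*The clock.* Let $x^k\in\Omega$, $a=a^k$ and $1\le i\le P$. The constants in $O(\cdot)$ below may depend on $P$, but not on $x^k$. By (4.3),

$$e^{-P\Gamma}a\le a^{k+i}\le a,\qquad w^{k+i}=O(a^6).$$

For small $a_0$, the first function in (4.5) is therefore inactive at $x^{k+i}$. Let $(s,\gamma)$ be active there. Comparison with the pair $(a^{k+i},\gamma(a^{k+i}))$ gives $(s-a^{k+i})^2=O(a^6)$.

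Thus the first component of $g^{k+i-1}$ is $a^{k+i}+O(a^3)$. By (2.2), the ratio $t=a^{k+i}/a^{k+i-1}$ satisfies $1-t=a^{k+i}+O(a^2)$. Hence

$$\frac1{a^{k+i}}-\frac1{a^{k+i-1}}=\frac{1-t}{a^{k+i}}=1+O(a). \tag{4.7}$$

It follows that every active $s$ satisfies $1/s=1/a+i+O(a)$. For small $a_0$, this error is less than $1/2$.

*The other two coordinates.* Among the numbers $1/a+i$, $1\le i\le P$, at most two lie at distance less than $1/2$ from $P\mathbb Z\cup(\mu P+P\mathbb Z)$. For every other $i$, all active pairs have the same $\gamma$. This common value is $\alpha$ exactly when the residue of $1/a+i$ lies in $[0,\mu P)$. The number of $i\in\{1,\dots,P\}$ with such a residue differs from $\mu P$ by at most one. Thus (4.3) and (4.6) give

$$w_j^{k+P}\le e^{-1}w_j^k\qquad(j=1,2).$$

By (4.7), $(a^{k+P})^6\ge e^{-1}a^6$ for small $a_0$. This proves the claim.

Finally, (4.7) shows that $1/a^k\to\infty$. Every sequence starting in $\Omega$ therefore converges to the origin. □

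The objective (4.5) alternates infinitely often between $\alpha$ and $\beta$. Small variations of the relaxation parameter can play the same role.

**PROPOSITION 4.5.** *Let $r=1$, suppose that (1.3) fails, and let $0<\eta<1$. There are a semialgebraic Lipschitz convex function on $\mathbb R^4$ satisfying Assumptions 1, parameters $\lambda_k\in[1-\eta,1+\eta]$, and a starting point, such that $(x^k)$ converges to a point that does not solve (1.1).*

*Proof.* We construct the sequence first, in the form $x^k=(1+y_1^k,1+y_2^k,w^k)$.

Take $\mu$ rational in (4.4). Let $\gamma^k\in\{\alpha,\beta\}$ be a periodic sequence in which $\alpha$ has frequency $\mu$, and put $w_j^{k+1}=w_j^k\exp\Lambda(\gamma_j^k/\lambda_k)$. After reducing $\eta$, there are $C,\delta>0$ such that $|w^k|\le Ce^{-\delta k}|w^1|$ for every choice of $\lambda_k\in[1-\eta,1+\eta]$.

Let $\kappa_1>0$ and $\kappa_2=2\kappa_1+\kappa_1^2$. Given $y_j^k>0$, let $y_j^{k+1}\in(0,y_j^k)$ be the unique solution of

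$$\lambda_k\,\theta\Big(\frac{1+y_j^{k+1}}{1+y_j^k}\Big)=-\kappa_jy_j^{k+1}.$$

It depends continuously on $\lambda_k$. As $y_j^k\to0$, the ratio $y_j^{k+1}/y_j^k$ tends to $(1+\kappa_j/\lambda_k)^{-1}$, uniformly in $\lambda_k$. So for small $y^k$, one step multiplies $y_2/y_1^2$ by a factor close to

$$\frac{1+2\kappa_1/\lambda_k+\kappa_1^2/\lambda_k^2}{1+2\kappa_1/\lambda_k+\kappa_1^2/\lambda_k}.$$

This quantity exceeds $1$ at $\lambda_k=1-\eta$ and is less than $1$ at $\lambda_k=1+\eta$.

Fix $\rho>1$ close enough to $1$, and start from a small $y^1$ with $y_2^1=(y_1^1)^2$. By the intermediate value theorem, we can choose each $\lambda_k$ so that $y_2^{k+1}/(y_1^{k+1})^2$ equals $\rho$ if $\gamma^k=\alpha$, and $1/\rho$ if $\gamma^k=\beta$. Then $y^k\to0$. If $\kappa_1$ and then $y^1$ were chosen small enough, we also have $(y_1^k)^4\ge ce^{-\delta k}$.

Let $q(y)=\frac12(\kappa_1y_1^2+\kappa_2y_2^2)$. Define $f$ as the maximum of $\sum_jx_j-(3+z_1+z_2)$ and of the affine functions

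$$q(y)-q(y-s)-\langle\gamma,w\rangle,\qquad s\in[0,1]^2,$$

where $\gamma=\alpha$ is allowed if $s_2\ge s_1^2$, and $\gamma=\beta$ is allowed if $s_2\le s_1^2$. This function has the required properties.

The point $y^{k+1}$ is at distance at least $c(y_1^{k+1})^2$ from the other side of the parabola $s_2=s_1^2$. For $s$ on that side, $q(y^{k+1}-s)\ge ce^{-\delta k}$. Hence, if $w^1>0$ is small enough, the only active function at $x^{k+1}$ is the one with $(s,\gamma)=(y^{k+1},\gamma^k)$. Its gradient is $(\kappa_1y_1^{k+1},\kappa_2y_2^{k+1},-\gamma^k)$, so (2.2) holds and $(x^k)$ is the proximal sequence. Its limit is $(1,1,0,0)$, where $f=0$, whereas $f(1,1,z)<0$. □

### 4.3. Linear programs

We now show that this failure cannot occur in linear programming. The closest earlier results are those of Powell [11] for the modified logarithmic barrier and of Iusem and Teboulle [8] for restricted classes of kernels. Bounding a step by the decrease of a linear objective is an idea familiar from affine scaling [18].

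An elementary vector of a subspace $Y$ is a nonzero vector of $Y$ with minimal support. There are finitely many up to scaling. By [13], every $d\in Y$ is a sum of at most $n$ elementary vectors $e$ that conform to $d$, meaning that $e_jd_j>0$ whenever $e_j\ne0$.

**LEMMA 4.6.** *Given a subspace $Y$ and a vector $c$, there are $C,\epsilon_0>0$ with the following property. Let $d\in Y$, and let $s$ satisfy $s_jd_j\le0$ for all $j$ and $\operatorname{dist}(s,c+Y^\perp)\le\epsilon\le\epsilon_0$. Then $\langle c,d\rangle\le0$ and*

$$|d|\le-C\langle c,d\rangle+C\sum_{j:\ |s_j|\le C\epsilon}|d_j|.$$

*Proof.* Write $d=\sum\alpha_ie^i$, with $\alpha_i>0$ and conforming unit elementary vectors $e^i$. Then

$$\langle c,e^i\rangle\le\epsilon-\sum_j|s_je_j^i|.$$

Take $\epsilon_0$ smaller than all nonzero values of $|\langle c,e\rangle|$ on unit elementary vectors. Then every $\langle c,e^i\rangle$ is nonpositive. If it is negative, $\alpha_i\le-\langle c,d\rangle/\epsilon_0$. If it is zero, every $j$ in the support of $e^i$ satisfies $|s_j|\le C\epsilon$ and $\alpha_i\le C|d_j|$. Summing over $i$ gives the result. □

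**THEOREM 4.7.** *Let $r=1$, and let $f(x)=\langle c,x\rangle$ if $Ax=b$ and $f(x)=+\infty$ otherwise. Under Assumptions 1–3, and without (1.3), $(x^k)$ converges to a solution of (1.1). Moreover, there is an optimal dual slack vector $g^*$ with $\sum_k|g^k-g^*|<\infty$.*

*Proof.* Let $W$ be the range of $A^T$. Then $g^k\in c+W$ and $x^{k+1}-x^k\in W^\perp$. By (2.2), $x^{k+1}-x^k$ and $-g^k$ have the same sign pattern.

The sequence $(g^k)$ is bounded. Otherwise, along a subsequence with constant sign pattern, $g^k/|g^k|$ would converge to a nonzero $e\in W$. For $k$ in this subsequence we would have $\langle e,x^{k+1}-x^k\rangle<0$, which is impossible. Consequently $t_j^k\ge t_0$ for some $t_0>0$.

Lemma 4.6 with $Y=W^\perp$ and $\epsilon=0$ gives $|x^{k+1}-x^k|\le C(f(x^k)-f(x^{k+1}))$. So $(x^k)$ has finite length. Let $x^*$ be its limit. If $x_j^*>0$, then $\sum_k|g_j^k|<\infty$ by (2.2).

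Let $J$ be the set of indices $j$ for which $\sum_k|g_j^k-g_j^*|<\infty$ for some number $g_j^*$. It contains the support of $x^*$. Suppose that its complement $N$ is nonempty.

*Reduction to the coordinates in $N$.* The projection of $c+W$ onto the coordinates in $J$ is closed, so it contains $g_J^*$. Thus $\{s_N\mid s\in c+W,\ s_J=g_J^*\}$ is a nonempty affine space $c'+W'$, where $W'=\{s_N\mid s\in W,\ s_J=0\}$. By linear algebra,

$$\epsilon_k:=\operatorname{dist}(g_N^k,c'+W')\le C|g_J^k-g_J^*|,$$

so $\sum\epsilon_k<\infty$. Since $x^k-x^*\in W^\perp$ and $x_N^*=0$, we have $x_N^k\in W'^\perp$.

By Lemma 4.6 with $Y=W'^\perp$, the sequence $\langle c',x_N^k\rangle$ is eventually nonincreasing. It tends to zero, so it is eventually nonnegative.

*Normalization.* Put

$$p^k=\frac{x_N^k}{\sum_{j\in N}x_j^k},\qquad m_k=\sum_{j\in N}p_j^kt_j^k,\qquad v_k=-\lambda_k\theta(m_k).$$

Then $p_j^{k+1}=p_j^kt_j^k/m_k$. For large $k$ we have $\langle g_N^k,p^{k+1}\rangle\ge\langle c',p^{k+1}\rangle-\epsilon_k\ge-\epsilon_k$, that is,

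$$\lambda_k\sum_{j\in N}p_j^kt_j^k\theta(t_j^k)\le\epsilon_km_k.$$

Since $t\theta(t)\ge\theta(2)t-C$ for $t\ge t_0$, the numbers $m_k$ are bounded above. They are also at least $t_0$. On a neighborhood of the resulting compact interval, $\theta$ is bi-Lipschitz.

Now observe that

$$p_j^{k+1}-p_j^k=p_j^k\,\frac{t_j^k-m_k}{m_k},\qquad g_j^k-v_k=-\lambda_k\big(\theta(t_j^k)-\theta(m_k)\big). \tag{4.8}$$

Let $\mathbf 1$ be the vector of ones. Apply Lemma 4.6 with $Y=W'^\perp\cap\mathbf 1^\perp$, cost $c'$, $d=p^{k+1}-p^k$ and $s=g_N^k-v_k\mathbf 1$. By (4.8), the sign condition holds, and for large $k$ the bound $|s_j|=O(\epsilon_k)$ implies $|d_j|=O(\epsilon_k)$. Hence

$$|p^{k+1}-p^k|\le C\langle c',p^k-p^{k+1}\rangle+C\epsilon_k.$$

So $(p^k)$ has finite length and converges to a probability vector $p^*\in W'^\perp$.

If $p_j^*>0$, then (4.8) gives $\sum_k|g_j^k-v_k|<\infty$. Together with $|\langle g_N^k-c',p^*\rangle|\le\epsilon_k$, this yields $\sum_k|v_k-\langle c',p^*\rangle|<\infty$. Every $j$ in the support of $p^*$ therefore belongs to $J$, a contradiction.

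Thus $N$ is empty. The limit $g^*$ lies in $c+W$ and vanishes on the support of $x^*$. If $x_j^*=0$, then $g_j^*\ge0$, since otherwise $x_j^k$ would eventually increase. These are the optimality conditions of the linear program. □

## 5. Methods of multipliers

Consider the convex program

$$\min_{\xi\in X}F(\xi)\qquad\text{subject to}\qquad G_j(\xi)\le0,\quad j=1,\dots,n. \tag{5.1}$$

We assume that $X$ is a compact convex subset of a Euclidean space, that $F$ and the $G_j$ are finite and convex, and that Slater's condition holds. Then

$$f(x)=-\min_{\xi\in X}\{F(\xi)+\langle x,G(\xi)\rangle\}$$

satisfies Assumptions 1, and the solutions of (1.1) are the Lagrange multipliers of (5.1).

With $\phi^*$ the conjugate of $\phi$, the method of multipliers of degree $r$ is

$$\xi^k\in\operatorname{argmin}_{\xi\in X}\Big\{F(\xi)+\lambda_k\sum_j(x_j^k)^r\phi^*\Big(\frac{G_j(\xi)}{\lambda_k(x_j^k)^{r-1}}\Big)\Big\},$$

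$$x_j^{k+1}=x_j^k\,(\phi^*)'\Big(\frac{G_j(\xi^k)}{\lambda_k(x_j^k)^{r-1}}\Big). \tag{5.2}$$

The point $\xi^k$ minimizes $F+\langle x^{k+1},G\rangle$ over $X$, and $(\phi^*)'=\theta^{-1}$. So (2.2) holds with $g^k=-G(\xi^k)$. This is the classical duality between the two methods [12, 15, 1].

**COROLLARY 5.1.** *(i) If $r=2$, (3.3) holds and $\sum1/\lambda_k=\infty$, then the sequence $(x^k)$ in (5.2) converges to a Lagrange multiplier of (5.1).*

*(ii) Let $r=1$, let $\lambda_k$ be constant, and suppose that (1.3) fails. There is a program (5.1) with $X\subset\mathbb R^4$, a linear objective and three linear constraints, with the following property. From a nonempty open set of initial multipliers, $(x^k)$ converges to a vector that is not a Lagrange multiplier, and $\inf_k\max_jG_j(\xi^k)>0$.*

*Proof.* Part (i) is Theorem 3.3.

For (ii), scale so that $\lambda_k=1$. With the notation of (4.5), let $X$ be the convex hull of $(R,-1,-1,-1)$ and of the points $(s^2/2,-s,\gamma)$, $(s,\gamma)\in\Sigma$. Let $F,G_1,G_2,G_3$ be the four coordinate functions. Slater's condition holds, and $f$ is the function (4.5).

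For starting points in $\Omega$, the proof of Theorem 4.4 shows that $x^k\to0$, and that $(G_2(\xi^k),G_3(\xi^k))$ lies on the segment $[\alpha,\beta]$. By (4.4), its inner product with $z$ is bounded below by a positive constant. □

Table 5.1 applies these criteria to standard penalties. Replacing the tail of the exponential by a quadratic, however far out, destroys the guarantee in degree one but not in degree two.

TABLE 5.1. *Do the multipliers converge to a Lagrange multiplier on every program (5.1), under Assumption 3?*

| Penalty | $\theta(t)$ | $r=1$ | $r=2$ |
|---|---|---|---|
| Exponential | $\log t$ | yes | yes |
| Modified logarithmic barrier | $1-1/t$ | yes | yes |
| Modified hyperbolic barrier | $2(1-t^{-1/2})$ | yes | yes |
| Quadratic-logarithmic [2] | $t-1$ if $t\ge\frac12$, and $-\frac1{4t}$ otherwise | no | yes |
| Exponential with a quadratic tail | $\log t$ up to some point, then its tangent | no | yes |

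## 6. Conclusion

For convex inf-compact problems, the three classical degrees of homogeneity behave differently. In degree two, kernels with the growth bound (3.3) give a path of finite length, which ends at a minimizer when $\sum1/\lambda_k=\infty$. With parameters bounded away from $0$ and $\infty$, degree one always gives convergence, and (1.3) is exactly the condition for the limit to be optimal on all problems. With the same parameters, no kernel ensures convergence in degree zero.

We have not treated degrees above one other than two, or degree one with $\lambda_k\to0$. We also do not know whether the failure in Theorem 4.4 can occur for a semialgebraic objective with a constant parameter.
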